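\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{cite}

\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}[thm]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand\Beta{\mathrm{B}}
\newcommand\emax{\varepsilon_{(2)}^{(\mathrm{max})}}

\begin{document}
\title{A Short Proof of the Scaling Law for Approximating LTI Systems through RNNs: Power of Symmetry in Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Reservoir computing (RC) fixes the recurrent weights of a recurrent neural network (RNN) and trains only its output weights.
Its accuracy therefore depends on how the fixed weights are spaced.
For a linear reservoir approximating a first-order linear time-invariant (LTI) system, Jere, Zheng, Said and Liu found that the worst-case error between two adjacent weights scales as the fourth power of their distance.
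In this work, we give a short time-domain proof of their theorem.
A change of variable moves the two weights to $-r$ and $r$.
Separating even and odd samples then leaves a single neuron of weight $r^2$, and the worst-case error is seen to be exactly $r^4$.
The proof needs no matrix inverse, determinant or transform, and it never differentiates the error.
It recovers both terms of the original bound and shows that the remainder can be dropped.
The same change of variable also explains the probability density function proposed for configuring the reservoir, whose asymptotic optimality we prove for the sum of the worst-case errors between adjacent weights.
\end{abstract}

\section{Introduction}
Recurrent neural networks (RNNs) are a standard model for temporal data, but their recurrent weights are difficult to train when samples are scarce.
Reservoir computing (RC), and the echo state network (ESN) in particular, avoids this difficulty by drawing those weights once and fitting only a linear readout~\cite{Lukosevicius2009}.
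The design effort then moves to the choice of the fixed weights, and an informed choice requires knowing how the approximation error depends on them.

Jere, Zheng, Said and Liu~\cite{Jere2023} studied this dependence for a linear ESN whose target is a first-order linear time-invariant (LTI) system.
Their main theorem concerns a target pole lying between two ESN poles $\beta_c-\Delta$ and $\beta_c+\Delta$.
It bounds the worst-case projection error $\emax$ as
\begin{align}
    \emax \leq \frac{\Delta^4}{(1-\beta_c^2)^4} + \frac{4|\beta_c|\Delta^5}{(1-\beta_c^2)^5} + O(\Delta^7).
    \label{eq:original}
\end{align}
From this scaling law they derive a probability density function (PDF), proportional to $1/(1-\beta^2)$, for sampling the ESN poles.
Our objective is to prove Eq.~\eqref{eq:original} from first principles with almost no computation, and in a way that accounts for both the exponent $4$ and the factor $1-\beta_c^2$.

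\subsection{State-of-the-Art in Approximation with Fixed Poles}
\label{sec:state_of_the_art}
The derivation in~\cite{Jere2023} inverts a Gram matrix to write the error as a rational function of three poles.
It simplifies this function and its derivative at $\beta_c$, expands both in $\Delta$, and bounds the error by its tangent line.
Two of its steps need repair.
The tangent bound is justified by concavity, whereas the error has a double zero at each ESN pole and is not concave between them.
Also, the value at $\beta_c$ contains the term $2\beta_c^2\Delta^6/(1-\beta_c^2)^6$, which the final expression omits.
The inequality in Eq.~\eqref{eq:original} is nevertheless true, as we shall see.

The shortest alternative known to us goes through the classical theory of rational approximation with preassigned poles~\cite{Walsh1935}, which is familiar in system identification~\cite{Ninness1997} and model reduction~\cite[Eq.~(10)]{Angino2026}.
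That theory expresses the error for a target pole $\alpha$ and distinct fixed poles $\{\beta_m\}$ as the squared Blaschke product
\begin{align}
    \prod_{m} \left( \frac{\alpha-\beta_m}{1-\alpha\beta_m} \right)^2.
    \label{eq:blaschke}
\end{align}
Two tasks precede the expansion in $\Delta$ on this route.
One must establish Eq.~\eqref{eq:blaschke}, for instance through rational interpolation and all-pass factors or through Cauchy's determinant.
One must then maximize a product of two factors, of which one rises while the other falls.
The proof given here replaces both tasks by a reduction to one neuron, where the error follows from Pythagoras' theorem and is monotone in the distance to the pole.
Eq.~\eqref{eq:blaschke} covers any number of poles, which is more than the theorem requires, and we make no use of it.

Our ingredients have their own history.
The invariance in Proposition~\ref{prop:shift} is the real case of the M\"obius covariance of the Szeg\H{o} kernel, used for example in~\cite{Peres2005}.
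Its continuous-time form appears in recent work on linear recurrences~\cite{Cao2026}, and the associated density $1/(1-\beta^2)$ governs the real zeros of random power series~\cite{Edelman1995}.
Separating even and odd samples is the polyphase decomposition of multirate signal processing~\cite{Vaidyanathan1993}.
Using a symmetry to halve the number of parameters in a rational min-max problem goes back at least to Wachspress~\cite{Wachspress1962}.
What we add is their combination into a direct proof of Eq.~\eqref{eq:original}.

\subsection{Our Contributions}
This work provides the following results:
\begin{enumerate}
    \item First, we reduce the two-neuron problem to a one-neuron problem and read off its exact worst-case error. Eq.~\eqref{eq:original} follows, even without its remainder. The whole proof is contained in Sec.~\ref{sec:reduction} and Sec.~\ref{sec:error_bound} and relies on no cited result.

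    \item Second, we give an explicit range of $\Delta$ on which the bound without remainder holds.

    \item Third, we deduce that the PDF of~\cite{Jere2023} is the unique asymptotic minimizer of the expected sum of worst-case errors between adjacent poles.
\end{enumerate}

Sec.~\ref{sec:problem_formulation} defines the approximation problem, and Sec.~\ref{sec:reservoir_optimization} proves the theorem and states its consequences.
Sec.~\ref{sec:numerical} gives examples and Sec.~\ref{sec:conclusion} concludes.
The appendices serve only the second and third items above.

\textbf{Notation:}
Boldface lowercase letters denote real square-summable sequences indexed by $n \geq 0$, with inner product $\langle \cdot,\cdot \rangle$ and norm $\|\cdot\|_2$.
$\mathbb{E}[\cdot]$ and $\Pr(\cdot)$ denote expectation and probability.
All poles lie in $(-1,1)$.
We call $\tau(a) \triangleq \artanh a$ the ``position'' of the pole $a$, and recall that $\tau'(a) = 1/(1-a^2)$.

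\section{Problem Formulation}
\label{sec:problem_formulation}

\subsection{Approximating a First-order LTI System with an ESN}
We adopt the model of~\cite{Jere2023}.
A first-order system with pole $a$ has the impulse response
\begin{align}
    \mathbf{s}_a = (1, a, a^2, \ldots),
\end{align}
whose normalized version we write as $\mathbf{e}_a \triangleq \mathbf{s}_a/\|\mathbf{s}_a\|_2$.
The ESN has $M$ linear neurons without interconnections, with recurrent weights (poles) $\beta_1,\ldots,\beta_M$ and real output weights $W_1,\ldots,W_M$.
Its impulse response is $\sum_m W_m \mathbf{s}_{\beta_m}$.
For a target with pole $\alpha$, the best output weights leave the projection error
\begin{align}
    \mathcal{L}(\alpha;\beta_1,\ldots,\beta_M) \triangleq \min_{\{W_m\}} \bigg\| \mathbf{e}_{\alpha} - \sum_{m=1}^{M} W_m \mathbf{s}_{\beta_m} \bigg\|_2^2.
    \label{eq:loss}
\end{align}
In words, the best fit to any multiple of $\mathbf{s}_\alpha$ misses the fraction $\mathcal{L}$ of its energy (squared norm).

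\subsection{Worst-case Error between Nearest Neighbors}
Let $\beta_1 = \beta_c-\Delta$ and $\beta_2 = \beta_c+\Delta$, where $0<\Delta<1-|\beta_c|$, and let $\mathcal{R} = [\beta_1,\beta_2]$ be the neighborhood that they enclose.
The quantity bounded in Eq.~\eqref{eq:original} is
\begin{align}
    \emax \triangleq \sup_{\alpha \in \mathcal{R}} \mathcal{L}(\alpha;\beta_1,\beta_2).
\end{align}
In the excluded case $\Delta=0$, this error is zero.
Further neurons can only lower the minimum in Eq.~\eqref{eq:loss}, so $\emax$ also bounds the error on $\mathcal{R}$ of every reservoir that contains $\beta_1$ and $\beta_2$.

\section{Reservoir Optimization}
\label{sec:reservoir_optimization}

\subsection{Reducing Two Neurons to One}
\label{sec:reduction}
The geometric series gives $\langle \mathbf{s}_a,\mathbf{s}_b \rangle = 1/(1-ab)$.
For $a = \tanh u$ and $b = \tanh v$, multiplying the numerator and denominator below by $\cosh u \cosh v$ shows that
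\begin{align}
    \langle \mathbf{e}_a,\mathbf{e}_b \rangle = \frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab} = \frac{1}{\cosh(u-v)}.
    \label{eq:sech}
\end{align}

\begin{proposition}
\label{prop:shift}
The projection error does not change when the positions of the target pole and of all ESN poles are shifted by the same amount.
For a single neuron,
\begin{align}
    \mathcal{L}(a;b) = \tanh^2 \big( \tau(b)-\tau(a) \big).
    \label{eq:one_neuron}
\end{align}
\end{proposition}
\begin{proof}
Rescaling the output weights replaces each $\mathbf{s}_{\beta_m}$ in Eq.~\eqref{eq:loss} by $\mathbf{e}_{\beta_m}$.
The squared norm then expands into the inner products of Eq.~\eqref{eq:sech}, which depend only on differences of positions.
For one neuron, Pythagoras' theorem gives $\mathcal{L}(a;b) = 1-\langle \mathbf{e}_a,\mathbf{e}_b \rangle^2$, which is Eq.~\eqref{eq:one_neuron}.
\end{proof}

We are thus free to center the two ESN poles at the origin.
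The next lemma shows that a centered pair acts as one neuron running at half the sampling rate.

\begin{lemma}
\label{lemma:even_odd}
For $0<r<1$ and $|a|<1$,
\begin{align}
    \mathcal{L}(a;-r,r) = \mathcal{L}(a^2;r^2).
\end{align}
\end{lemma}
\begin{proof}
The sum and the difference of $\mathbf{s}_r$ and $\mathbf{s}_{-r}$ are nonzero multiples of
\begin{align*}
    (1,0,r^2,0,r^4,\ldots) \quad \text{and} \quad (0,1,0,r^2,0,\ldots).
\end{align*}
Hence the ESN fits the even and the odd samples of its target independently, each by an arbitrary multiple of $\mathbf{s}_{r^2}$.
The even samples of $\mathbf{s}_a$ form $\mathbf{s}_{a^2}$, and its odd samples form $a\,\mathbf{s}_{a^2}$.
The best fit therefore misses the fraction $\mathcal{L}(a^2;r^2)$ of the energy of each part, and so of the total energy.
\end{proof}

\subsection{Error Bound between Nearest Neighbors}
\label{sec:error_bound}
Proposition~\ref{prop:shift} and Lemma~\ref{lemma:even_odd} together yield the main result.

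\begin{thm}
\label{thm:main}
The worst-case projection error in $\mathcal{R}$ is
\begin{align}
    \emax = r^4, \quad r \triangleq \tanh \frac{\tau(\beta_c+\Delta)-\tau(\beta_c-\Delta)}{2}.
    \label{eq:exact}
\end{align}
For every $\beta_c \in (-1,1)$ and all sufficiently small $\Delta$,
\begin{align}
    \emax \leq \frac{\Delta^4}{(1-\beta_c^2)^4} + \frac{4|\beta_c|\Delta^5}{(1-\beta_c^2)^5}.
    \label{eq:bound}
\end{align}
In particular, Eq.~\eqref{eq:original} holds.
\end{thm}
\begin{proof}
Subtract $\frac{1}{2}(\tau(\beta_1)+\tau(\beta_2))$ from every position.
This moves the ESN poles to $\pm r$ and maps $\mathcal{R}$ onto $[-r,r]$.
If it moves $\alpha$ to $a$, then Proposition~\ref{prop:shift} and Lemma~\ref{lemma:even_odd} give
\begin{align*}
    \mathcal{L}(\alpha;\beta_1,\beta_2) = \mathcal{L}(a^2;r^2) = \tanh^2 \big( \tau(r^2)-\tau(a^2) \big).
\end{align*}
Since $0 \leq \tau(a^2) \leq \tau(r^2)$, this is largest at $a=0$, where it equals $r^4$.

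As a function of $\Delta$, the expression for $r$ is smooth and odd, with slope $\tau'(\beta_c)$ at zero.
Hence $r = \Delta/(1-\beta_c^2) + O(\Delta^3)$, and
\begin{align}
    r^4 = \frac{\Delta^4}{(1-\beta_c^2)^4} + O(\Delta^6).
    \label{eq:expansion}
\end{align}
If $\beta_c \neq 0$, the positive $\Delta^5$ term in Eq.~\eqref{eq:bound} exceeds this remainder for small $\Delta$.
If $\beta_c = 0$, then $r=\Delta$ and Eq.~\eqref{eq:bound} is an equality.
\end{proof}

This completes the proof of the theorem of~\cite{Jere2023}.
The exponent $4$ comes from two squarings: keeping every other sample squares the pole, and measuring energy squares it again.
The factor $1/(1-\beta_c^2)$ is the derivative of the position.
Eq.~\eqref{eq:expansion} also shows that the leading coefficient is the best possible and that the true worst-case error has no $\Delta^5$ term.

The smallness condition can be made explicit, which gives a bound that is uniform in $\beta_c$.

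\begin{corollary}
\label{cor:range}
Eq.~\eqref{eq:bound} holds whenever $\Delta \leq (1-|\beta_c|)/2$.
With $\big(2\Delta/(1-|\beta_c|)\big)^7$ added to its right-hand side, it holds for all $0<\Delta<1-|\beta_c|$.
\end{corollary}
Appendix~\ref{appendix:range} contains the short calculation.

\subsection{Recovering the Optimum ESN Pole Distribution}
\label{sec:pdf}
Suppose that the target pole ranges over $[-\alpha_0,\alpha_0]$, where $0<\alpha_0<1$.
The PDF of~\cite{Jere2023} is obtained by equating the leading terms of the worst-case errors across all neighborhoods.
By Eq.~\eqref{eq:exact}, the errors themselves are equal exactly when the positions of the poles are evenly spaced.
A pole whose position is uniformly distributed has the PDF
\begin{align}
    p_{\Beta}^{*}(\beta) = \frac{\tau'(\beta)}{C} = \frac{1}{C(1-\beta^2)}, \quad |\beta| \leq \alpha_0,
\end{align}
where $C = 2\tau(\alpha_0) = \log\frac{1+\alpha_0}{1-\alpha_0}$.
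This is the PDF found in~\cite{Jere2023}.

Randomly sampled poles are not evenly spaced, so optimality under sampling needs its own statement.
Draw $M$ poles independently from a PDF $p_{\Beta}$ on $[-\alpha_0,\alpha_0]$.
We add two fixed poles at $\pm\alpha_0$, so that the $M+1$ neighborhoods $\mathcal{R} = [\beta^{(1)},\beta^{(2)}]$ between adjacent poles cover the whole range.
With this convention, the objective in~\cite[Eq.~(21)]{Jere2023} reads
\begin{align}
    J_M(p_{\Beta}) \triangleq \mathbb{E} \bigg[ \sum_{\mathcal{R}} \sup_{\alpha \in \mathcal{R}} \mathcal{L}\big(\alpha;\beta^{(1)},\beta^{(2)}\big) \bigg].
\end{align}

\begin{corollary}
\label{cor:pdf}
As $M \rightarrow \infty$, we have $M^3 J_M(p_{\Beta}^{*}) \rightarrow \frac{3}{2}C^4$.
Every PDF $p_{\Beta}$ on $[-\alpha_0,\alpha_0]$ that is not almost everywhere equal to $p_{\Beta}^{*}$ satisfies
\begin{align}
    \liminf_{M \rightarrow \infty} M^3 J_M(p_{\Beta}) > \tfrac{3}{2} C^4.
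\end{align}
\end{corollary}
We prove this in Appendix~\ref{appendix:pdf}.
Dividing by the number of neighborhoods gives an average worst-case error of order $M^{-4}$ under $p_{\Beta}^{*}$.
Note that $J_M$ weights all neighborhoods equally and uses two neurons in each.
The mean error of the full reservoir is a different objective, for which we claim no optimality.

\section{Numerical Evaluations}
\label{sec:numerical}
Theorem~\ref{thm:main} can be checked by hand for $\beta_1=0$ and $\beta_2=4/5$.
The positions are $0$ and $\log 3$, so the theorem gives $r=1/2$ and a worst-case error of $1/16$, attained at $\alpha=1/2$.
At this target pole, the normal equations used in~\cite{Jere2023} give the same value:
\begin{align*}
    1 - \frac{3}{4}
    \begin{bmatrix} 1 & 5/3 \end{bmatrix}
    \begin{bmatrix} 1 & 1 \\ 1 & 25/9 \end{bmatrix}^{-1}
    \begin{bmatrix} 1 \\ 5/3 \end{bmatrix}
    = \frac{1}{16}.
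\end{align*}
Table~\ref{tab:values} evaluates the leading term, the exact error and the bound for four further pairs of poles.
Its last row lies at the edge of the range in Corollary~\ref{cor:range}.

\begin{table}[htbp]
\centering
\caption{Worst-case projection error and its estimates}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$\beta_c$ & $\Delta$ & Leading term & Exact, Eq.~\eqref{eq:exact} & Bound, Eq.~\eqref{eq:bound} \\
\midrule
$0$   & $0.1$  & $1.00 \times 10^{-4}$ & $1.00 \times 10^{-4}$ & $1.00 \times 10^{-4}$ \\
$0.5$ & $0.1$  & $3.16 \times 10^{-4}$ & $3.22 \times 10^{-4}$ & $4.00 \times 10^{-4}$ \\
$0.9$ & $0.01$ & $7.67 \times 10^{-6}$ & $7.74 \times 10^{-6}$ & $9.13 \times 10^{-6}$ \\
$0.9$ & $0.05$ & $4.80 \times 10^{-3}$ & $6.16 \times 10^{-3}$ & $9.34 \times 10^{-3}$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
\label{sec:conclusion}
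We have derived the fourth-power scaling law of the linear ESN from two symmetries.
The projection error is invariant under shifts of $\artanh\beta$, and a centered pair of neurons treats even and odd samples separately.
Together they give the exact worst-case error, the bound of~\cite{Jere2023} and the form of its pole distribution.
The argument is specific to two real poles and linear activation.
Whether a comparable reduction exists for complex poles or nonlinear neurons is left for future work.

\appendices
\section{Proof of Corollary~\ref{cor:range}}
\label{appendix:range}
\begin{proof}
Put $d = \Delta/(1-\beta_c^2)$ and $x = |\beta_c| d$, so that Eq.~\eqref{eq:bound} reads $r^4 \leq d^4(1+4x)$.
Applying $\tanh$ to $2\tau(r) = \tau(\beta_2)-\tau(\beta_1)$ gives
\begin{align}
    \frac{2r}{1+r^2} = \frac{2\Delta}{1-\beta_c^2+\Delta^2},
\end{align}
that is, $r+1/r = \Delta+1/d$.
Consequently,
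\begin{align}
    (1-d/r)(1-rd) = d^2-d\Delta = x^2.
\end{align}
Suppose that $\Delta \leq (1-|\beta_c|)/2$.
Then $d+x \leq 1/2$, so $1-rd \geq 1/2$, and $x \leq 1/4$ because $x \leq d$.
It follows that $d/r \geq 1-2x^2 > 0$.
By Bernoulli's inequality,
\begin{align}
    (d/r)^4(1+4x) &\geq (1-8x^2)(1+4x) \nonumber \\
    &= 1+4x(1-4x)(1+2x) \geq 1,
\end{align}
which is Eq.~\eqref{eq:bound}.
If instead $\Delta > (1-|\beta_c|)/2$, then the added term exceeds $1$, while $r^4<1$.
\end{proof}

\section{Proof of Corollary~\ref{cor:pdf}}
\label{appendix:pdf}
\begin{proof}
Let $q$ be the PDF of a sampled position on $I=[-C/2,C/2]$, so that $p_{\Beta}^{*}$ corresponds to $q=1/C$.
The sampled positions cut $I$ into gaps of lengths $h_0,\ldots,h_M$.
By Theorem~\ref{thm:main},
\begin{align}
    J_M(p_{\Beta}) = \mathbb{E} \bigg[ \sum_{i=0}^{M} \tanh^4(h_i/2) \bigg].
    \label{eq:J_gaps}
\end{align}

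For $q=1/C$, every gap satisfies $\Pr(h_i > Cu) = (1-u)^M$ for $0 \leq u \leq 1$, which is the standard law of uniform spacings~\cite{Pyke1965}.
Thus $\mathbb{E}[h_i^4] = 24\,C^4 M!/(M+4)!$.
Since $\tanh y \leq y$ for $y \geq 0$,
\begin{align}
    J_M(p_{\Beta}^{*}) \leq \frac{3C^4}{2(M+2)(M+3)(M+4)}.
    \label{eq:J_upper}
\end{align}

Now let $q$ be arbitrary.
Let $H_t$ be the length of the gap containing $t \in I$, and put $g(h) = h^{-4}\tanh^4(h/2)$.
With $g(0)=1/16$, the function $g$ is positive and continuous on $[0,C]$.
Spreading each term of Eq.~\eqref{eq:J_gaps} evenly over its gap gives
\begin{align}
    M^3 J_M(p_{\Beta}) = \int_I \mathbb{E} \big[ (MH_t)^3 g(H_t) \big] \, dt.
    \label{eq:J_integral}
\end{align}
At almost every interior point $t$, the distribution function of $q$ has the finite derivative $q(t)$.
For such $t$ and for $u,v \geq 0$, the probability that no position falls in $[t-u/M,\,t+v/M]$ is
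\begin{align}
    \left( 1-\frac{q(t)(u+v)+o(1)}{M} \right)^{M} \rightarrow e^{-q(t)(u+v)}.
\end{align}
If $q(t)>0$, then $MH_t$ therefore converges in distribution to the sum of two independent exponential variables of rate $q(t)$, whose third moment is $24/q(t)^3$.
Moreover, $g(H_t) \rightarrow 1/16$ in probability.
By Fatou's lemma for convergence in distribution, the integrand in Eq.~\eqref{eq:J_integral} has lower limit at least $\frac{3}{2}q(t)^{-3}$.
If $q(t)=0$, then $MH_t \rightarrow \infty$ in probability.
Since $g$ is bounded away from zero, the same conclusion holds with $q(t)^{-3}=\infty$.

Fatou's lemma in $t$, followed by Jensen's inequality and $\int_I q(t)\,dt = 1$, now gives
\begin{align}
    \liminf_{M \rightarrow \infty} M^3 J_M(p_{\Beta}) \geq \frac{3}{2} \int_I \frac{dt}{q(t)^3} \geq \frac{3}{2} C^4.
\end{align}
By strict convexity, the last inequality is strict unless $q=1/C$ almost everywhere.
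Together with Eq.~\eqref{eq:J_upper}, this proves both claims.
\end{proof}

\end{document}
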